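# A Short Proof of the Query Bound for Adaptive $L^{\#}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive automata learning uses a known reference model to speed up the inference of an unknown state machine. Kruger, Junges and Rot proved that their algorithm, adaptive $L^{\#}$, needs $\mathcal O(kn^2+kno+no^2+n\log m)$ output queries. Their proof follows a norm with six summands through nine rules and builds on the analysis of $L^{\#}$. In this paper, we give a self-contained counting proof of about a page, without a norm. It yields explicit constants and applies to every rule order and every matching heuristic. It also removes the term $no^2$ when separating sequences come from partition refinement.

## 1 Introduction

*Active automata learning* (AAL) reconstructs a state machine from experiments on a system under learning (SUL) [1]. In *adaptive* AAL [2], the learner also has a *reference model*, such as a model of an earlier version of the SUL. The algorithm $AL^{\#}$ of Kruger, Junges and Rot [3] exploits a reference by adding five rules to the four rules of $L^{\#}$ [10].

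A reference may be misleading, so one needs to bound the queries spent on following it. The main theorem about $AL^{\#}$ [3, Thm. 6.2] guarantees a correct model after $\mathcal O(kn^2+kno+no^2+n\log m)$ output queries and at most $n-1$ unsuccessful equivalence queries. Here $n$ and $o$ count the inequivalent states of the SUL and of the reference, $k$ counts the inputs, and $m$ bounds the length of counterexamples.

We prove this theorem by observing that the six rules that only pose output queries are of two kinds. Three ask for a fixed word that has not been observed yet. The other three play a match in a knockout tournament. Both kinds can be counted directly.

*Contributions.* We prove the explicit bound
$$3kn^2+kno+ns+(n-1)\lceil\log_2 m\rceil,$$
where $s\le o^2$ is the number of distinct separating sequences chosen for the reference. The proof uses no result from [3] or [10]. Partition refinement gives $s<o$, which improves the asymptotic bound.

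*Related work.* The norm argument originates with $L^{\#}$ [10]. It was extended to $AL^{\#}$ in [3] and to an error-aware variant in [4], and we know of no other proof for $AL^{\#}$. Wißmann [11] verifies an explicit bound for non-adaptive $L^{\#}$ in Agda, using a quantity that increases with each query.

Several of our ingredients are known. Bounding queries by the size of the final data structure goes back to Angluin [1]. Closest in method are Laumen, Snel and Vaandrager [6], who count applications rule by rule, with shrinking candidate sets, for a learner of separating automata without references. A single knockout is the weak co-transitivity of [10, Lemma 2.8]. Our Lemma 4.2 reproves the binary search of Rivest and Schapire [8] in the form of [10, Lemma 3.11]. The objects we count are close to those in the norm of [3]. The simplification comes from counting them over the final basis, and from letting basis and reference states compete in one tournament.

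## 2 Overview

*Queries.* An *output query* (OQ) returns the outputs of the SUL on an input word. An *equivalence query* (EQ) submits a hypothesis to a teacher. The teacher accepts it if it is equivalent to the SUL, and otherwise returns a word on which the two differ. The learner keeps a *basis* of words known to reach different states. Their observed one-letter extensions outside the basis form the *frontier*.

*The final basis.* The norm of [3] measures the current basis and frontier. Two of its summands can drop when a word moves from the frontier to the basis, and a third is tuned to compensate. We instead fix a run and consider the basis at which it settles. Every frontier word of the run is among the at most $kn$ one-letter extensions of that basis. This set does not change, so nothing needs compensating.

*Fixed queries.* If a rule asks for a particular word because that word is missing, it never does so again. It suffices to count the parameters that determine the word.

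*Knockouts.* Suppose a frontier word $r$ could still behave like $x$, which answers input $b$ with $0$, or like $y$, which answers $b$ with $1$. The OQ $rb$ eliminates at least one of them, whether $y$ is a basis state or a reference state. A knockout tournament with $n+o$ players has at most $n+o-1$ matches.

*Outline.* Sec. 3 fixes notation. Secs. 4 and 5 describe the rules and their costs, and Sec. 6 states the theorem. Sec. 7 discusses its parameters and is not needed for the proof, which is in App. A–C.

## 3 Preliminaries

A *Mealy machine* has a finite set of states $Q$, an initial state, and total transition and output functions $\delta$ and $\lambda$, extended to words as usual. We write $\delta(w)$ for the state that $w$ reaches from the initial state. States are *equivalent* if they give the same outputs on all words, and machines are equivalent if their initial states are.

The SUL $\mathcal S$ has input alphabet $I$ with $|I|=k\geq 1$, and $n$ equivalence classes. The reference $\mathcal R$ has $o$ equivalence classes and its own alphabet $I^{\mathcal R}$. The learner is given the following data for $\mathcal R$ restricted to $I\cap I^{\mathcal R}$:

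- a minimal prefix-closed set $P^{\mathcal R}$ of access words for its reachable states;
- a set of words $W_p$ for each state $p$;
- for inequivalent $p,p'$, a word $\mathsf{sep}(p,p')\in W_p\cap W_{p'}$ on which their outputs differ.

Let $\mathsf{Sep}$ be the set of all words $\mathsf{sep}(p,p')$, and let $s=|\mathsf{Sep}|$.

## 4 $L^{\#}$ with Fixed Queries

### 4.1 Observation Trees

We identify each state of the observation tree with the word that reaches it. The tree is then a finite prefix-closed set $T\subseteq I^*$. Every OQ and every counterexample is added to $T$ with its prefixes.

For $u\in I^*$, put $\lambda(u,\sigma)=\lambda^{\mathcal S}(\delta^{\mathcal S}(u),\sigma)$ if $u\sigma\in T$. For $p\in Q^{\mathcal R}$, put $\lambda(p,\sigma)=\lambda^{\mathcal R}(p,\sigma)$ if $\sigma\in(I\cap I^{\mathcal R})^*$. Otherwise these values are undefined.

**Definition 4.1.** Let $x,y\in I^*\cup Q^{\mathcal R}$. We write $\sigma\vdash x\mathrel{\#}y$ if $\lambda(x,\sigma)$ and $\lambda(y,\sigma)$ are defined and different. If such a $\sigma$ exists, then $x$ and $y$ are *apart*, written $x\mathrel{\#}y$.

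The learner maintains a basis $B\subseteq T$, with frontier $F=(BI\cap T)\setminus B$. A word $r\in F$ is *isolated* if it is apart from every element of $B$. The tree is *adequate* if $BI\subseteq T$ and each $r\in F$ is apart from all but exactly one element of $B$.

Table 1 restates the rules of $AL^{\#}$ [3, Tables 1 and 3] in this notation. It uses the abbreviation
$$K(r,x,y,\sigma):\qquad \sigma\vdash x\mathrel{\#}y,\ \text{ and } r \text{ is apart from neither } x \text{ nor } y.$$
The *approximate match* $q\simeq p$ means that, among all reference states, $p$ reproduces the largest fraction of the outputs observed below $q$ on common inputs. **Our proofs never use the conditions in square brackets**, and hence never use $\simeq$.

**Table 1.** The nine rules.

| Rule | Parameters | Precondition | Action |
|---|---|---|---|
| promotion (**P**) | $r\in F$ | $r$ is isolated | add $r$ to $B$ |
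| prioritized promotion (**PP**) | $r\in F$ | $r$ is isolated [$r\in P^{\mathcal R}$] | add $r$ to $B$ |
| equivalence (**Eq**) | none | $T$ is adequate | see Sec. 4.2 |
| extension (**Ex**) | $u\in BI$ | $u\notin T$ | OQ $u$ |
| rebuilding (**R**) | $u\in BI$, $q\in B$ | $u\sigma\notin T$ or $q\sigma\notin T$, for $\sigma=\mathsf{sep}(\delta^{\mathcal R}(u),\delta^{\mathcal R}(q))$ [$u\notin B$; $u,q\in P^{\mathcal R}$; not $u\mathrel{\#}q$] | OQs $u\sigma$, $q\sigma$ |
| approx. match refinement (**AMR**) | $q\in B$, $\sigma\in\mathsf{Sep}$ | $q\sigma\notin T$ [$\sigma=\mathsf{sep}(p,p')$ with $q\simeq p$, $q\simeq p'$] | OQ $q\sigma$ |
| separation (**S**) | $r\in F$; $x,y\in B$; $\sigma$ | $K(r,x,y,\sigma)$ | OQ $r\sigma$ |
| approx. prioritized separation (**APS**) | $r\in F$; $x,y\in B$; $\sigma$ | $K(r,x,y,\sigma)$ [$r=qi$, $q\simeq p$, $\sigma\in W_{\delta^{\mathcal R}(p,i)}$] | OQ $r\sigma$ |
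| approx. match separation (**AMS**) | $r\in F$; $x\in B$; $y\in Q^{\mathcal R}$; $\sigma$ | $K(r,x,y,\sigma)$ [$r=qi$, $q\simeq p$, $y=\delta^{\mathcal R}(p,i)$; no $q'\in B$ has $q'\simeq y$] | OQ $r\sigma$ |

Requiring a witness $\sigma$ in **AMS** is no restriction: as $x\not\simeq y$, state $y$ gets some output below $x$ wrong.

A *run* starts from $T=B=\{\varepsilon\}$ and applies rules in any order. It stops only when the teacher accepts or no rule applies. Along a run, $T$, $B$ and $\#$ only grow, and $B$ stays prefix-closed and pairwise apart. Words that are apart reach inequivalent states of $\mathcal S$, so
$$\text{a set of pairwise apart words has at most } n \text{ elements.}\tag{1}$$
Hence in every run, finite or not, $B$ settles at a *final basis* $\hat B$ with $|\hat B|\le n$ and $|\hat BI|\le kn$.

### 4.2 The Equivalence Rule

An adequate tree defines a hypothesis $\mathcal H$ with states $B$ and initial state $\varepsilon$. On input $i$, state $q$ outputs $\lambda(q,i)$ and moves to the unique element of $B$ that is not apart from $qi$. Write $h(w)=\delta^{\mathcal H}(w)$. Since $B$ is prefix-closed, $h(q)=q$ for all $q\in B$. A *conflict* is a word $w\in T$ with $w\mathrel{\#}h(w)$.

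**Rule (Eq): Equivalence** [10, Alg. 1–3]. If $T$ contains a conflict, let $w$ be a shortest one. Otherwise pose an EQ for $\mathcal H$. If the teacher accepts, stop. If not, let $w$ be the shortest prefix of the counterexample that is a conflict. Then, keeping $\mathcal H$ fixed, repeat the following while $w\notin B\cup F$:

1. Write $w=rv$ with $r\in F$, and split $v=v_1v_2$ with $|v_1|=\lfloor|v|/2\rfloor$. Put $u=rv_1$.
2. Choose $\eta\vdash w\mathrel{\#}h(w)$ and pose the OQ $h(u)v_2\eta$.
3. If $u$ is a conflict, replace $w$ by $u$. Otherwise replace $w$ by $h(u)v_2$.

An application of **Eq** *fails* if it does not end in acceptance. Let $m\geq 1$ bound the length of the counterexamples handed to this loop, whether they come from the teacher or from the tree. Sec. 7 treats the case where only the teacher's are measured.

**Lemma 4.2.** *A failing application of* **Eq** *poses at most $\lceil\log_2 m\rceil$ OQs and leaves an isolated frontier word.*

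### 4.3 Fixed Queries

In the next three rules of Table 1, the parameters determine the words to be queried, and one of these words must be new.

**Lemma 4.3.** *In any run,* **Ex**, **R** *and* **AMR** *together pose at most $kn+2kn^2+ns$ OQs.*

## 5 $L^{\#}$ using Knockouts

The last three rules share the precondition $K(r,x,y,\sigma)$ and the action OQ $r\sigma$. We call an application of any of them a *knockout at $r$*.

**Lemma 5.1.** *In any run,* **S**, **APS** *and* **AMS** *together pose at most $kn(n+o-1)$ OQs.*

## 6 Adaptive $L^{\#}$

**Definition 6.1** ([3, Def. 6.1]). $AL^{\#}$ first exhausts **R** and **PP**. From then on it repeatedly tries **Ex**, **APS**, **S** and **P** and, on an adequate tree, **AMR**, **AMS** and **Eq**, in this order.

The theorem follows by adding up the three lemmas.

**Theorem 6.2.** *Every run, and in particular every execution of $AL^{\#}$, ends with a hypothesis equivalent to $\mathcal S$. At most $n-1$ EQs precede the accepted one, and the number of OQs is at most*
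$$3kn^2+kno+ns+(n-1)\lceil\log_2 m\rceil .$$

The proof in [3] takes $\mathcal R$ to have at most $o$ states, so that $s\le o^2$. More generally, $s\le o^2$ whenever $\mathsf{sep}$ is chosen per pair of equivalence classes. We thus obtain the bound $\mathcal O(kn^2+kno+no^2+n\log m)$ of [3, Thm. 6.2].

Usually $s$ is smaller. *Partition refinement* (see, e.g., [9]) starts from the single block $Q^{\mathcal R}$ and repeatedly splits a block by its outputs on one word. It takes $\mathsf{sep}(p,p')$ to be the word that split $p$ from $p'$. There are at most $o-1$ splits, so $ns\le kno$.

**Corollary 6.3.** *If $\mathsf{sep}$ comes from partition refinement, then $AL^{\#}$ poses $\mathcal O(kn^2+kno+n\log m)$ OQs.*

## 7 The Parameters of the Bound

We read the parameters as the proof in [3, App. D] does. This section shows why those conventions are needed and how they can be varied.

*Equivalence queries.* The bound $n-1$ excludes the accepted EQ, just as [3] counts the non-terminating applications of **Eq**. Even a one-state SUL needs that last query. Including it gives $n$, as stated for $L^{\#}$ in [5].

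*Redundant references.* Theorem 6.2 allows any $\mathcal R$ and $\mathsf{sep}$, but $s$ cannot always be replaced by $o^2$. Over $I=\{a,b\}$, let $\mathcal S$ always output $0$. Let $\mathcal R$ have $N$ self-looping states with output $2$ and $N$ with output $3$, separated by $N^2$ different words $a^jb$. Every reference state approximately matches $\varepsilon$, so **AMR** remains applicable until all these words are in $T$. This takes $N^2$ OQs, although $n=1$ and $k=o=2$.

*Counterexample length.* As in [3], we charge $\log m$ to every execution of the loop in **Eq**. One may prefer to measure only the teacher's counterexamples.

**Proposition 7.1.** *Suppose the teacher's counterexamples have length at most $m_0$, where $m_0\ge1$, and the words in $\mathsf{Sep}$ have length at most $\ell$. Then every run poses $\mathcal O(kn^2+kno+ns+n\log(m_0+\ell))$ OQs.*

In a Mealy machine with $o$ classes, shortest separating sequences have length less than $o$ [7]. For $\ell\le o$ we have $n\log_2(m_0+\ell)\le n\log_2m_0+no$, so the asymptotic bounds of Sec. 6 also hold with $m_0$ in place of $m$. Some restriction on $\ell$ is necessary for this.

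*Example 7.2.* Over $I=\{a,b\}$, let $\mathcal S$ output $1$ on every $b$ except the first, and $0$ otherwise. Let $\mathcal R$ output $2$ on its first input and $3$ afterwards. Take $P^{\mathcal R}=\{\varepsilon,a\}$ and $\mathsf{Sep}=\{a^Lbb\}$ with $L=2^j-1$. After the OQs $a^{L+1}bb$, $a^Lbb$ and $b$, rule **Eq** finds the conflict $a^Lb$ and reduces it to $b$ with $j$ OQs. Yet $k=n=o=2$, and the teacher never returns a counterexample.

*Multiple references.* Consider pairwise inequivalent references with $o$ classes across them, and let $Q^{\mathcal R}$ be the union of their states [3, Sec. 7]. Our proofs use neither a common alphabet nor any property of the words in $\mathsf{Sep}$. The only change is that **R** also takes a reference as a parameter. There are at most $o$ references with at most $o$ access words each, so **R** is applied at most $no^2$ times. The bound $\mathcal O(kn^2+kno+no^2+n\log m)$ therefore persists.

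## 8 Conclusion

The query bound of $AL^{\#}$ rests on three facts: a missing word is added only once, each knockout removes a candidate, and each failed hypothesis reveals a new state. The matching heuristic and the rule order play no role.

**Future work.** The same counting may simplify the analysis of the error-aware learners of [4]. We have not determined whether the term $kno$ is attained under the specific heuristic and order of $AL^{\#}$.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75(2):87–106, 1987.
2. A. Groce, D. Peled, M. Yannakakis. Adaptive model checking. *Log. J. IGPL* 14(5):729–744, 2006.
3. L. Kruger, S. Junges, J. Rot. State matching and multiple references in adaptive active automata learning. In *FM*, 2024. arXiv:2406.19714.
4. L. Kruger, S. Junges, J. Rot. Error-awareness accelerates active automata learning. arXiv:2602.21674, 2026.
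5. L. Kruger, P. Kobialka, A. Pferscher, E. B. Johnsen, S. Junges, J. Rot. Incremental fingerprinting in an open world. arXiv:2601.21680, 2026.
6. J. Laumen, L. Snel, F. Vaandrager. An $L^{\#}$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294, 2026.
7. E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.
8. R. L. Rivest, R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.* 103(2):299–347, 1993.
9. R. Smetsers, J. Moerman, D. N. Jansen. Minimal separating sequences for all pairs of states. In *LATA*, LNCS 9618, pages 181–193, 2016.
10. F. Vaandrager, B. Garhewal, J. Rot, T. Wißmann. A new approach for active automata learning based on apartness. In *TACAS*, LNCS 13243, pages 223–243, 2022. arXiv:2107.05419.
11. T. Wißmann. Formalized run-time analysis of active learning – coalgebraically in Agda. arXiv:2602.16427, 2026.

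## A Proofs of Section 4

### Proof of Lemma 4.2

*The loop starts with a conflict.* If the teacher returns a counterexample, let $zi$, with $i\in I$, be its shortest prefix on which $\mathcal H$ and $\mathcal S$ differ. Then $i\vdash z\mathrel{\#}h(z)$, so the required prefix exists.

*The word $w$ remains a conflict.* This is clear when $u$ is a conflict. Otherwise $u$ and $h(u)$ agree on $v_2\eta$, which is now observed from both. Hence
$$\lambda(h(u)v_2,\eta)=\lambda(w,\eta)\ne\lambda(h(w),\eta).$$
Since $h(h(u)v_2)=h(uv_2)=h(w)$, the word $h(u)v_2$ is a conflict.

*The loop ends.* The decomposition $w=rv$ exists and is unique, with $r$ the shortest prefix of $w$ outside $B$. If another iteration follows, its $v$ has length $|v_1|$ or, since $h(u)\in B$, at most $|v_2|-1$. Both are at most $|v|/2$. Initially $|v|<m$, and an iteration needs $|v|\ge1$. So there are at most $\lceil\log_2m\rceil$ iterations, with one OQ each.

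The final conflict $w$ is not in $B$, because $h$ is the identity there. So $w\in F$. By adequacy, $w$ was already apart from every basis element except $h(w)$. Thus $w$ is isolated. ∎

### Proof of Lemma 4.3

Each of these rules requires one of the words it queries to be outside $T$, and afterwards all of them stay in $T$. So it is applied at most once for each value of its parameters. These range over $\hat BI$ for **Ex**, over $\hat BI\times\hat B$ for **R**, and over $\hat B\times\mathsf{Sep}$ for **AMR**. The three sets have sizes at most $kn$, $kn^2$ and $ns$. Rule **R** poses two OQs, and the others pose one. ∎

## B Proofs of Section 5

### Proof of Lemma 5.1

Every knockout takes place at one of the at most $kn$ words of $\hat BI$. Fix such a word $r$. The *players* are the elements of $\hat B$ and the equivalence classes of $\mathcal R$, at most $n+o$ in all. A player is *out* once it is apart from $r$. This is well defined for classes, since equivalent states have the same outputs.

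A knockout at $r$ involves two players $x,y$ that are not out, and they are different because $\lambda(x,\sigma)\ne\lambda(y,\sigma)$. After the OQ $r\sigma$, the value $\lambda(r,\sigma)$ is defined and cannot equal both outputs. So one of the two is out for good. Each knockout needs two remaining players, so there are at most $n+o-1$ knockouts at $r$. ∎

## C Proofs of Section 6

### Proof of Theorem 6.2

By Lemma 4.2, a failure of **Eq** leaves an isolated word. Together with $B$ it forms a pairwise apart set, so $|B|\le n-1$ by (1). The isolated word also disables **Eq** until $B$ grows. Thus **Eq** fails at most once for each basis size $1,\dots,n-1$, and at most $n-1$ EQs are rejected. By Lemmas 4.2, 4.3 and 5.1, the number of OQs is at most
$$(n-1)\lceil\log_2m\rceil+(kn+2kn^2+ns)+kn(n+o-1),$$
which is the stated bound.

There are at most $n-1$ promotions and at most $n$ applications of **Eq**. Every other step poses an OQ counted in Lemma 4.3 or 5.1. So the run is finite.

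Finally, if **Ex**, **S** and **P** are all inapplicable, then $BI\subseteq T$ and each frontier word is apart from all but exactly one basis element, so **Eq** applies. Hence neither an arbitrary run nor the order of Definition 6.1 can get stuck. The run ends with the teacher's acceptance. ∎

## D Proofs of Section 7

### Proof of Proposition 7.1

Let $t$ be the number of OQs, which is finite by Theorem 6.2, and put $A=3kn^2+kno+ns$.

Every OQ consists of a word of $B\cup BI$ followed by a word of $\mathsf{Sep}$ or by a possibly empty suffix of a word already in $T$. For knockouts this holds because $x\sigma\in T$, and for **Eq** because $uv_2\eta\in T$. Words of $B\cup BI$ have length at most $n$, as $B$ is prefix-closed. By induction, after $j$ OQs all words in $T$ have length at most $m_0+\ell+nj$. We may therefore apply Theorem 6.2 with
$$m=m_0+\ell+nt\le4n^2(m_0+\ell)\Bigl(1+\frac t{4n}\Bigr).$$
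Using $\log_2(1+x)\le2x$ for $x\geq 0$, we get
$$t\le A+n(1+\log_2m)\le A+n\log_2\bigl(8n^2(m_0+\ell)\bigr)+t/2 .$$
Hence $t\le2A+2n\log_2\bigl(8n^2(m_0+\ell)\bigr)$, which is of the claimed order. ∎
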